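\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poisson}}
\newcommand{\ind}[1]{\mathbb{I}_{[#1]}}

\title{Poisson Matrix Completion at a Fixed Dose}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether observing only some entries of a matrix can reduce the number of photons needed to recover it from Poisson counts. Statistically, a random mask gains almost nothing. For every bounded class of matrices and every prior, the optimal Kullback-Leibler risk at uniform exposure $t$ is at most $t/(t-\lambda)$ times the optimal risk under a random mask of mean exposure $\lambda<t$. This constant is exact, already at rank two. A designed mask saves at most a factor $\mathcal{O}(1+\log(\alpha/\beta))$ in dose when the entries lie in $[\beta,\alpha]$, and it can save an unbounded factor when $\beta=0$. Computationally, the answer is reversed. For a class of sparse rank-$r$ perturbations of a flat $d\times d$ background, a random mask allows recovery in polynomial time from about $r^2d$ photons, which is the statistical limit. Under uniform exposure, low-degree estimators need about $r^3d$ photons. If one-way functions exist, there are priors for which the saving is a factor $d^{2-\eta}$, for any $\eta>0$, against all polynomial-time estimators.
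\end{abstract}

\section{Introduction}

In low-dose imaging the scarce resource is the radiation that a specimen can tolerate. Poisson matrix completion, as formulated by Cao and Xie \cite{CaoXie}, spends this resource on a random subset of the entries and infers the rest. Its guarantee requires a minimum signal-to-noise ratio (SNR) on each observed entry. The same dose could instead be spread thinly over all entries, so that none is missing and each is very noisy. Which choice is better determines whether completion is a way to reduce dose, and whether the SNR of an individual entry matters in itself.

The question is disputed in electron microscopy. Subsampling followed by inpainting has been proposed as a route to very low doses \cite{Stevens}. Van den Broek et al.\ \cite{VdB} showed that, under pure Poisson noise, compressive schemes do not increase the Fisher information, and Sanders and Dwyer \cite{Sanders} compared particular inpainting and denoising methods numerically. Fisher information, however, is local and linear in the exposure. It does not limit what a biased estimator with a strong prior can do at low counts. Risk bounds are available for specific classes: nuclear norm balls \cite{CaoXie}, low-rank matrices \cite{Lafond,McRae}, and sparse signals \cite{Raginsky,Jiang}. In particular, McRae and Davenport \cite{McRae} obtain minimax rates for low-rank matrices with no lower bound on the entries. To our knowledge, no comparison was known for general classes, and none took computation into account.

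This paper gives both comparisons. (1) For every class and every prior, a random mask cannot lower the threshold for consistent recovery, and we find the exact inequality between the two risks. (2) Masks with dependent entries can lower the threshold, but only by a factor logarithmic in the dynamic range. (3) Subsampling can close a gap between statistics and computation. For a class of sparse low-rank matrices observed with $\tau\le1$ photons per sampled entry, the statistical cost is about $r^2d$ photons. A polynomial-time algorithm succeeds with about $r^2d\min\{r,1/\tau\}$ photons, and low-degree polynomials can do no better. Here $r$ may be of order $d^{1/4}$. In this sense a minimum SNR per entry is a computational requirement. The lower bound in (3) concerns a restricted family of estimators, so we also give a separation against all efficient estimators, for a less natural prior, assuming one-way functions.

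The proofs draw on several earlier ideas. The derivative of Poisson mutual information is a Bayes risk \cite{GSV,AW}, and bounding information through an approximation of the signal is familiar from \cite{YB}. Mutual information need not be jointly concave in the exposures of a non-Gaussian channel \cite{KM}. For dependent masks we therefore use the bounds of Haussler and Opper \cite{HO} and the differential inequality behind the continuous greedy method \cite{CCPV}. Sparse low-rank denoising and its computational barriers were studied under Gaussian noise in \cite{YMB,MaWu}, and our algorithm is a Poisson form of diagonal thresholding \cite{JL}. The low-degree bound adapts the cumulant method of Schramm and Wein \cite{SW}, which was applied to models with many clusters in \cite{LG}.

Section \ref{sec:model} defines designs and risks. Section \ref{sec:bounds} contains the statistical comparisons and Section \ref{sec:alg} the computational ones. Section \ref{sec:examples} works out the two examples that show sharpness. The remaining proofs are in the Appendix.

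We write $[d]=\{1,\dots,d\}$, $\ind{\cdot}$ for an indicator and $\mathbf 1$ for the matrix of ones. The spectral, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. The Kullback-Leibler (KL) divergence between Poisson laws with means $x$ and $y$ is $D(x\|y)=x\log(x/y)-x+y$. For matrices, $D(M\|M')=\sum_{i,j}D(M_{ij}\|M'_{ij})$. The symbols $C,C_0$ and the relation $\lesssim$ refer to absolute constants.

\section{Formulation}\label{sec:model}

The unknown matrix $M$ belongs to an arbitrary set $\mathcal S\subset[0,\alpha]^{d_1\times d_2}$. A \emph{design} is a random matrix $T$ of nonnegative exposures whose law does not depend on $M$. We observe $T$ and conditionally independent counts
\begin{equation}
Y^T_{ij}\sim\Poi(T_{ij}M_{ij}).
\end{equation}
The design has \emph{dose} $\lambda$ if $\E T_{ij}=\lambda$ for all $(i,j)$. All designs of the same dose collect the same expected number of photons.

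Two designs are basic. The \emph{random mask} with parameters $(p,\tau)$ has $T_{ij}=\tau\ind{(i,j)\in\Omega}$, where $\Omega$ contains each index independently with probability $p$. It has dose $p\tau$, and it is the sampling model of \cite{CaoXie}. \emph{Uniform exposure} $t$ has $T_{ij}=t$ everywhere, and we denote its counts by $Y^t$.

The minimax risk of a design is
\begin{equation}
R(T)=\inf_{\widehat M}\sup_{M\in\mathcal S}\E\, D(M\|\widehat M).
\end{equation}
We write $R(t)$ for uniform exposure, so $R(0)$ is the risk without data. For a prior $\pi$ on $\mathcal S$, the Bayes risks $R_\pi(T)$ and $R_\pi(t)$ are defined by averaging over $M\sim\pi$ in place of the supremum.

Our designs are not adaptive, there is no read-out noise, and the loss covers the whole matrix. Within this model, the upper bounds of the next section assume nothing about rank, dimension or count level.

\section{Performance Bounds}\label{sec:bounds}

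\begin{theorem}[Random masks]\label{thm:random}
Let $T$ have independent entries and dose $\lambda$. Then for every $t>\lambda$,
\begin{equation}\label{eq:main}
R(t)\le\frac{t}{t-\lambda}\,R(T).
\end{equation}
The same holds for $R_\pi$, for every prior $\pi$. For each value of $t/\lambda$ the constant is the best possible, even for random masks and for matrices of rank at most two with entries in any fixed interval $[\beta,\alpha]$, $0<\beta<\alpha$.
\end{theorem}

The proof has three steps. Mutual information is concave in each exposure separately, so the mask collects no more information than uniform exposure $\lambda$. Once the masked data are known, uniform exposure $t$ can add at most $tR(T)$ more. Finally, raising the uniform exposure from $\lambda$ to $t$ adds at least $(t-\lambda)R(t)$.

\begin{remark}
If $R(T)\le\epsilon R(0)$ with $\epsilon<1$, then $t=\lambda/(1-\sqrt\epsilon)$ gives $R(t)\le\sqrt\epsilon R(0)$. Thus whenever a random mask makes the relative risk vanish, so does uniform exposure with $1+o(1)$ times the dose. No prior, whether sparse, low-rank or learned, lets a random mask improve even the leading constant of this threshold.
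\end{remark}

\begin{remark}\label{rem:mse}
On $[\beta,\alpha]$ we have $(x-y)^2/(2\alpha)\le D(x\|y)\le(x-y)^2/(2\beta)$. For such entries, (\ref{eq:main}) therefore holds for the mean square error with an extra factor $\alpha/\beta$.
\end{remark}

Next we allow arbitrary dependence among the exposures.

\begin{theorem}[Designed masks]\label{thm:designed}
Let $T$ be any design of dose $\lambda>0$.
\begin{enumerate}
\item[(a)] If $\mathcal S\subset[\beta,\alpha]^{d_1\times d_2}$ with $\beta>0$, and $\gamma=4+2\log(\alpha/\beta)$, then for $t>\gamma\lambda$,
\[
R(t)\le\frac{t}{t-\gamma\lambda}\,R(T).
\]
\item[(b)] With no lower bound on the entries, for $t\ge\lambda$,
\[
R(t)\le\frac t\lambda\,R(T)+e^{1-t/\lambda}R(0).
\]
\item[(c)] For all $s\ge1$ and $\eta>0$, there are a class of $0/1$ matrices and a mask $T$, of some dose $\lambda$, such that $R(0)>0$, $R(T)\le\eta R(0)$ and $R(s\lambda)\ge(e^{-s}-\eta)R(0)$.
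\end{enumerate}
Parts (a) and (b) also hold for $R_\pi$, for every prior $\pi$.
\end{theorem}

For (a), we enclose the mutual information between two rescalings of one concave function. For (b), we show that uniform exposure closes its information deficit at an exponential rate. Part (c) uses a tensor product of Reed-Solomon codes.

\begin{remark}
Suppose $\mathcal S$ is invariant under permutations of rows and of columns, as is the class in \cite{CaoXie}. Permuting any fixed mask at random equalizes the mean exposures and does not increase the minimax risk. Hence Theorem \ref{thm:designed} covers every fixed $\Omega$. Both theorems also cover multiplexed readings $\Poi(\sum_{i,j}A^{(l)}_{ij}M_{ij})$ with patterns $A^{(l)}\ge0$. Such readings can be simulated from $Y^T$, with $T=\sum_lA^{(l)}$, by splitting and adding counts.
\end{remark}

\begin{remark}
By (c), the last term in (b) is sharp up to the factor $e$, and independence cannot be dropped from Theorem \ref{thm:random}. We have not determined the exact growth of the best $\gamma$ as a function of $\alpha/\beta$.
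\end{remark}

\section{Algorithms}\label{sec:algorithm}\label{sec:alg}

Theorem \ref{thm:random} compares optimal estimators. We now show that it has no counterpart for efficient ones. Consider a localized low-rank feature on a flat background, such as a flare in a solar image. Throughout, $r\ge2$, $4r^4\le d$, $r^2$ divides $d$, and $k=d/r$. Let
\begin{equation}
\mathcal F=\left\{\mathbf 1+S\in\mathbb R^{d\times d}:\
\begin{array}{l}
\mathrm{rank}(S)\le r,\ \|S\|_\infty\le1/2,\\
S\text{ has at most $k$ nonzero rows and $k$ nonzero columns}
\end{array}\right\}.
\end{equation}
We use a random mask $(p,\tau)$ with $\tau\le1$. The photon budget is $N=p\tau d^2$, and an observed entry has SNR of order $\sqrt\tau$. Uniform exposure is the case $p=1$. Ignoring the feature costs squared error at most $k^2/4$, so the goal is an error that is small compared with $k^2$.

If $Y\sim\Poi(\tau(1+s))$, then $(Y-\tau)^2-Y$ has mean $\tau^2s^2$. Coincidences of photons in one entry therefore reveal the support of $S$, whatever its rank. The number of coincidences is of order $N\tau$, so a sparser mask produces more of them from the same budget. Algorithm \ref{alg:main} uses them to locate the feature before estimating it.

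\begin{algorithm}
\caption{Coincidence Screening for Poisson Matrix Completion}\label{alg:main}
\begin{algorithmic}[1]
\STATE Split the data into independent samples $(\Omega',Y')$ and $(\Omega'',Y'')$, each with parameters $(p',\tau')=(p/2,\tau/2)$. Cap every count at $L=\lceil C_0\log d\rceil$.
\STATE Set $W_{ij}=\ind{(i,j)\in\Omega'}\big((Y'_{ij}-\tau')^2-Y'_{ij}\big)/(p'\tau'^2)$.
\STATE If $\tau\ge1/r$, keep the $k$ rows and the $k$ columns of $W$ with the largest sums. Otherwise keep all rows and columns.
\STATE On the kept submatrix, set $Z_{ij}=\ind{(i,j)\in\Omega''}(Y''_{ij}-\tau')/(p'\tau')$.
\STATE Let $\widehat S$ be the best rank-$r$ approximation of $Z$, clipped to $[-1/2,1/2]$ and padded with zeros. Return $\widehat M=\mathbf 1+\widehat S$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\eta\in(0,1)$. If
\begin{equation}\label{eq:budget}
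N\ge C\eta^{-2}(\log d)^3\,r^2d\,\min\{r,1/\tau\},
\end{equation}
then Algorithm \ref{alg:main} satisfies $\E\|\widehat M-M\|_F^2\le\eta k^2$ for every $M\in\mathcal F$.
\end{theorem}

An estimator has \emph{degree} $\Delta$ if each $\widehat M_{ij}$ is a polynomial of degree at most $\Delta$ in the counts, with coefficients that may depend arbitrarily on $\Omega$. For the converse we use the prior
\begin{equation}\label{eq:prior}
M=\mathbf 1+A/2,\qquad A_{ij}=s_i\,s'_j\,u_{i,c_j}.
\end{equation}
Here $s_i,s'_j$ are Bernoulli with mean $\rho=1/(2r)$, the $u_{i,c}$ are uniform signs, the colors $c_j$ are uniform on $[r]$, and all these variables are independent. By a Chernoff bound, $M\in\mathcal F$ with probability at least $1-2e^{-k/6}$. So Theorem \ref{thm:upper} also holds on average over this prior, up to an additive $2d^2e^{-k/6}$.

\begin{theorem}[Lower bound]\label{thm:lower}
(a) If $N\le r^2d/2$, then every estimator has $\E\|\widehat M-M\|_F^2\ge k^2/8$ for some $M\in\mathcal F$.

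(b) If
\begin{equation}\label{eq:hard}
\frac{r^2d}{2}\le N\le\frac{r^2d\,\min\{r,1/\tau\}}{1600(\Delta+1)^{16}},
\end{equation}
then under (\ref{eq:prior}) every estimator of degree $\Delta$ has $\E\|\widehat M-M\|_F^2\ge0.99\,k^2/16$. The trivial estimator $\widehat M=\mathbf 1$ has error $k^2/16$.
\end{theorem}

The proof of (b) bounds the correlation achievable by a polynomial by a sum of squared cumulants indexed by multigraphs. Single edges account for the term $r$ in the minimum, and multiple edges for the term $1/\tau$.

\begin{remark}
Take $r$ of order $d^{1/4}$ and $\Delta=d^{o(1)}$, and ignore factors $d^{o(1)}$. With $\tau=1$, Algorithm \ref{alg:main} succeeds at the statistical limit $N=d^{3/2}$. By Remark \ref{rem:mse}, the same budget is statistically sufficient under uniform exposure. There, however, $\tau=N/d^2\le1/r$ for all $N\le r^3d$, so estimators of degree $\Delta$ need $N=d^{7/4}$. Leaving almost every entry unobserved removes this gap.
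\end{remark}

Low-degree bounds are a standard form of evidence for hardness \cite{SW}, but they do not imply hardness for all algorithms; see \cite{Mao} for a counterexample in testing. The next theorem has no restriction on the type of algorithm.

\begin{theorem}[All efficient estimators]\label{thm:owf}
Assume that there are one-way functions secure against polynomial-size circuits, and fix $\eta\in(0,1)$. There are efficiently samplable priors on $[1,2]^{d\times d}$ with the following properties as $d\to\infty$. With a random mask and total exposure $p\tau d^2=d^{\eta}$, a polynomial-time estimator has mean square error $o(1)$ per entry. With uniform exposure and total exposure $td^2=d^{2-\eta}$, every polynomial-time estimator has mean square error at least $1/4-o(1)$ per entry.
\end{theorem}

This saving is close to the largest possible, since $Y^t/t$ is already consistent when $t\to\infty$.

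\section{Extremal examples}\label{sec:examples}

\emph{One bright entry.} This example proves the sharpness claim in Theorem \ref{thm:random}. Let $n=d_1d_2\to\infty$. Let $\mathcal S$ consist of the matrices with one entry $\alpha$ and all others $\beta$. Put $D_0=D(\alpha\|\beta)$, fix $\theta,\eta\in(0,1)$, and set
\[
t=(1-\eta)\frac{\log n}{D_0},\qquad \tau=(1+\eta)\frac{\log n}{D_0},\qquad p=\theta\,\frac{1-\eta}{1+\eta},
\]
so that $\lambda/t=\theta$. Let $\Lambda_{ij}$ be the likelihood ratio of $\alpha$ against $\beta$ at an exposed entry. At the bright entry, $\log\Lambda_{ij}$ divided by the exposure tends to $D_0$ in probability. At every other entry, $\E\Lambda_{ij}=1$.

Under the mask, output $\alpha$ where $\Lambda_{ij}>n^{1+\eta/2}$ and $\beta$ elsewhere. By Markov's inequality the expected number of false alarms is at most $n^{-\eta/2}$. Hence $R(T)\le(1-p+o(1))D_0$.

Under uniform exposure, the bright entry has $\Lambda_{ij}\le n^{1-\eta/2}$ with probability $1-o(1)$. By a change of measure, at each other entry $\Lambda_{ij}\ind{\Lambda_{ij}\le n^{1-\eta/2}}$ has mean $1-o(1)$, and its variance is at most $n^{1-\eta/2}$. By Chebyshev's inequality these variables sum to at least $n/2$ with probability $1-o(1)$. Under the uniform prior, the posterior mean of the bright entry thus tends to $\beta$, and $R(t)\ge(1-o(1))D_0$. So $\liminf R(t)/R(T)\ge1/(1-p)$, which tends to $t/(t-\lambda)$ as $\eta\to0$.

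\emph{A product code.} This example proves Theorem \ref{thm:designed}(c). Fix an integer $b>s$, let $K\to\infty$, and let $q\ge K^3$ be prime. Let $f$ range over the polynomials in $\mathbb F_q[x_1,\dots,x_b]$ of degree less than $K$ in each variable. Index rows by $(l,a)\in[b]\times\mathbb F_q$, and columns by the analogous polynomials $g$ in $b-1$ variables. Set
\[
M_{(l,a),g}=\ind{f|_{x_l=a}=g}.
\]
Each row contains a single one, and any photon in that row reveals the restriction of $f$.

Let $f$ be uniform. Suppose that $n_l$ of the rows $(l,\cdot)$ receive a photon. Let $V_l$ be the space of univariate polynomials of degree less than $K$ that vanish at the corresponding points, so $\dim V_l=(K-n_l)_+$. The posterior of $f$ is uniform on a coset of $V_1\otimes\dots\otimes V_b$. In each row, the loss of the posterior mean is the logarithm of the number of restrictions still possible. The total loss is therefore
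\begin{equation}\label{eq:code}
\sum_{l=1}^b(q-n_l)\,\ind{n_l<K}\prod_{l'\ne l}(K-n_{l'})_+\,\log q .
\end{equation}
Its law does not depend on $f$, so its expectation is also the minimax risk. In particular $R(0)=bqK^{b-1}\log q$.

Let $\lambda=(K+K^{2/3})/(bq)$. The mask picks $l$ uniformly at random and gives exposure $b\lambda$ to the rows $(l,\cdot)$. Then $n_l\ge K$ with probability $1-o(1)$, in which case (\ref{eq:code}) vanishes. Hence $R(T)=o(R(0))$. Under uniform exposure $s\lambda$, each $n_l/K$ tends to $s/b$ in probability, so $R(s\lambda)/R(0)\to(1-s/b)^{b-1}$. This tends to $e^{-s}$ as $b\to\infty$.

\appendices
\section{Proofs}

Lemmas \ref{lem:minimax}--\ref{lem:HO} are used for Theorems \ref{thm:random} and \ref{thm:designed}, and Lemmas \ref{lem:SW} and \ref{lem:cum} for Theorem \ref{thm:lower}.

Given a prior $\pi$ and a deterministic exposure matrix $B$, write $I(B)$ for the mutual information $I(M;Y^B)$, and put $I(t)=I(t\mathbf 1)$. For a design $T$, put $J=\E I(T)=I(M;T,Y^T)$. Since $D$ is a Bregman divergence, the Bayes estimator is the posterior mean.

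\begin{lemma}\label{lem:minimax}
$R(t)=\sup_\pi R_\pi(t)$, where $\pi$ ranges over finitely supported priors on $\mathcal S$.
\end{lemma}
\begin{proof}
Only ``$\le$'' needs proof. Fix $\delta>0$ and consider estimators with entries in $[\delta,\alpha+\delta]$. They are functions on a countable sample space, and form a compact convex set in the product topology. On this set the average risk is bounded, continuous and convex, and it is linear in $\pi$. The minimax theorem \cite{Sion} lets us exchange the infimum and the supremum. Adding $\delta$ to the posterior mean gives an estimator in this set, and $D(x\|y+\delta)\le D(x\|y)+\delta$. Thus $R(t)\le\sup_\pi R_\pi(t)+d_1d_2\delta$.
\end{proof}

\begin{lemma}\label{lem:info}
(a) If $U$ and $Y^B$ are independent given $M$, then
\[
I(M;Y^B\mid U)\le\sum_{i,j}B_{ij}\,\E\, D\big(M_{ij}\,\|\,\E[M_{ij}\mid U]\big).
\]
(b) $I(B)$ is concave in each $B_{ij}$ separately.

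(c) $R_\pi(t)$ is nonincreasing in $t$, and $I(t)=\int_0^tR_\pi(s)\,ds$.

(d) For every design $T$ of finite dose, $I(t)\le J+tR_\pi(T)$.
\end{lemma}
\begin{proof}
(a) The left side is the mean KL divergence between the law of $Y^B$ given $M$ and its law given $U$. It can only increase if the latter is replaced by another law depending on $U$. Use the product of the laws $\Poi(B_{ij}\E[M_{ij}\mid U])$.

(b) Let $\widetilde Y$ be a fresh observation with exposure $B'$. The sum $Y^B+\widetilde Y$ is sufficient for the pair, so
\[
I(B+B')-I(B)=I(M;\widetilde Y\mid Y^B)=I(M;\widetilde Y)-I(Y^B;\widetilde Y).
\]
Lowering $B$ amounts to thinning $Y^B$. By data processing, this increment is nonincreasing in $B$. By (a), $I$ is Lipschitz. So $I$ is concave along every nonnegative direction.

(c) This is the identity of \cite{GSV,AW}, and we recall the argument. As $I(t)$ is concave and Lipschitz, it suffices to show that its right derivative is $R_\pi(t)$. Take $B'=h\mathbf 1$ above. By (a), the increment is at most $hR_\pi(t)$. For the reverse bound, condition on $Y^t$ and write the information as $\sum_y\E[P(y|M)\log(P(y|M)/P(y))]$. Each term is nonnegative by Jensen's inequality. If $y$ consists of one photon at $(i,j)$, then $P(y|M)=hM_{ij}(1+\mathcal O(h))$. The corresponding term, divided by $h$, tends to $\E D(M_{ij}\|\E M_{ij})$, with expectations taken under the posterior. Sum over $(i,j)$ and average over $Y^t$ using Fatou's lemma.

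(d) Take $U=(T,Y^T)$ independent of $Y^t$ given $M$. Then $I(t)\le I(M;U)+I(M;Y^t\mid U)$, and (a) applies.
\end{proof}

\begin{lemma}\label{lem:HO}
Suppose the entries lie in $[\beta,\alpha]$. Let $M'$ be an independent copy of $M$, and define
\[
F(B)=-\E_M\log\E_{M'}\exp\Big(-\frac12\sum_{i,j}B_{ij}\big(\sqrt{M_{ij}}-\sqrt{M'_{ij}}\big)^2\Big).
\]
Then $F$ is concave, and $F(B)\le I(B)\le F(\gamma B)$ with $\gamma=4+2\log(\alpha/\beta)$.
\end{lemma}
\begin{proof}
Concavity holds because $f\mapsto\log\E e^f$ is convex. The two bounds follow \cite{HO}. Let $P_M$ be the law of $Y=Y^B$ given $M$. The KL divergence from the posterior to the law proportional to $\sqrt{P_M(Y)}\,\pi(dM)$ is nonnegative. Together with Jensen's inequality, this gives
\[
I(B)\ge-\E\log\E_{M'}\sqrt{\frac{P_{M'}(Y)}{P_M(Y)}}
\ge-\E_M\log\E_{M'}\sum_y\sqrt{P_M(y)P_{M'}(y)}=F(B).
\]
By the convexity of $\log\E e^f$ again,
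\[
I(B)=-\E\log\E_{M'}\frac{P_{M'}(Y)}{P_M(Y)}
\le-\E_M\log\E_{M'}\exp\Big(-\sum_{i,j}B_{ij}D(M_{ij}\|M'_{ij})\Big).
\]
Finally, $D(x\|y)=y\,\phi(\sqrt{x/y})$ with $\phi(u)=2u^2\log u-u^2+1$. We have $\phi(1)=\phi'(1)=0$ and $\phi''(u)=4+4\log u\le\gamma$ for $u\le\sqrt{\alpha/\beta}$. Hence $D(x\|y)\le(\gamma/2)(\sqrt x-\sqrt y)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
The entries of $T$ are independent. By Lemma \ref{lem:info}(b), we may apply Jensen's inequality to one entry at a time, which gives $J\le I(\lambda)$. By parts (c) and (d),
\begin{equation}\label{eq:chain}
(t-\lambda)R_\pi(t)\le I(t)-I(\lambda)\le I(t)-J\le tR_\pi(T).
\end{equation}
Since $R_\pi(T)\le R(T)$, Lemma \ref{lem:minimax} gives (\ref{eq:main}). Sharpness was shown in Section \ref{sec:examples}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:designed}]
By Lemma \ref{lem:minimax} it suffices to treat Bayes risks.

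(a) Lemma \ref{lem:HO} gives $J\le\E F(\gamma T)\le F(\gamma\lambda\mathbf 1)\le I(\gamma\lambda)$. Repeat (\ref{eq:chain}) with $\gamma\lambda$ in place of $\lambda$.

(b) Apply Lemma \ref{lem:info}(a) with $U=Y^s$ and average over $T$. This gives
\[
J\le I(s)+I(M;Y^T\mid T,Y^s)\le I(s)+\lambda R_\pi(s).
\]
In particular $J\le\lambda R_\pi(0)$. Since $I'=R_\pi$ almost everywhere, $e^{s/\lambda}(J-I(s))$ is nonincreasing. So $J-I(s)\le\lambda e^{-s/\lambda}R_\pi(0)$. Taking $s=t-\lambda$ and using Lemma \ref{lem:info}(c) and (d),
\[
\lambda R_\pi(t)\le I(t)-I(t-\lambda)\le tR_\pi(T)+\lambda e^{1-t/\lambda}R_\pi(0).
\]
Part (c) was shown in Section \ref{sec:examples}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Splitting.} Assign each index of $\Omega$ to both masks with probability $p/4$, to $\Omega'$ alone with probability $1/2-p/4$, to $\Omega''$ alone with the same probability, and otherwise to neither. Split each count binomially into two halves. This gives two independent samples with parameters $(p',\tau')$.

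\emph{Moments.} Let $Y\sim\Poi(\mu)$ with $\mu=\tau'(1+s)$ and $|s|\le1/2$, and let $w(Y)=(Y-\tau')^2-Y$. Then
\[
\E w(Y)=\tau'^2s^2,\qquad \E w(Y)^2=2\mu^2+4\mu\tau'^2s^2+\tau'^4s^4\le7\tau'^2 .
\]
Also $\E(Y-\tau')=\tau's$ and $\E(Y-\tau')^2\le2\tau'$. Capping $Y$ at $L$ does not increase these second moments. Since $\mathbb P(Y=y)\le\tau'^2(3/2)^y/y!$ for $y\ge2$, capping changes the means by at most $\tau'^2d^{-10}$ when $C_0$ is large. So $W_{ij}$ and $Z_{ij}$ have means $S_{ij}^2$ and $S_{ij}$, up to $d^{-10}$. This bias is negligible below, because $N\le d^2$ and (\ref{eq:budget}) force $\eta\ge d^{-1/2}$.

\emph{Screening.} Suppose $\tau\ge1/r$. Then (\ref{eq:budget}) reads $p\tau^2\ge C\eta^{-2}(\log d)^3r^2/d$. The $W_{ij}$ are independent, with variances $\lesssim1/(p\tau^2)$ and magnitudes $\lesssim L^2/(p\tau^2)$. By Bernstein's inequality, with probability at least $1-d^{-10}$, every row or column sum of $W$ is within
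\[
\xi\lesssim\sqrt{\frac{dL}{p\tau^2}}+\frac{L^3}{p\tau^2}\lesssim\frac{\eta k}{\sqrt C}
\]
of the squared norm of that row or column of $S$. If a nonzero row is discarded, then some zero row is kept, so the discarded row has squared norm at most $2\xi$. The same holds for columns. The squared error outside the kept submatrix is thus at most $4k\xi$. If $\tau<1/r$, nothing is discarded.

\emph{Estimation.} Let $k'\in\{k,d\}$ be the side of the kept submatrix, and let $S'$ be the restriction of $S$ to it. In both cases (\ref{eq:budget}) implies $p\tau\ge C\eta^{-2}(\log d)^3rk'/k^2$. The matrix Bernstein inequality \cite[Theorem 1.6]{Tropp} implies that a $k'\times k'$ matrix with independent centered entries, of variance at most $v$ and magnitude at most $b$, has norm above $x$ with probability at most $2k'\exp(-x^2/(2k'v+2bx/3))$. Given the first sample, therefore, with probability at least $1-d^{-10}$,
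\[
\|Z-S'\|\lesssim\sqrt{\frac{k'L}{p\tau}}+\frac{L^2}{p\tau}\lesssim\frac{\eta k}{\sqrt{Cr}} .
\]
The rank-$r$ truncation of $Z$ differs from $S'$ by a matrix of rank at most $2r$ and norm at most $2\|Z-S'\|$. Its squared Frobenius error is at most $8r\|Z-S'\|^2\lesssim\eta^2k^2/C$, and clipping does not increase it. The loss never exceeds $d^2$, so the exceptional events contribute at most $2d^{-8}$. Taking $C$ large completes the proof.
\end{proof}

The next lemma is a Poisson version of the cumulant bound that \cite{SW} proves for Gaussian noise. We use multi-index notation.

\begin{lemma}\label{lem:SW}
Let $x$ be a bounded random variable, and $X$ a bounded random vector with entries at least $b>0$. Given $(x,X)$, let $Y$ have independent Poisson entries with means $X$. Let $\kappa_a$ be the joint cumulant of $x$ and $a_l$ copies of each $X_l$. Then every polynomial $f$ of degree at most $\Delta$ satisfies
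\[
\E(f(Y)-x)^2\ge\E x^2-\sum_{|a|\le\Delta}\frac{\kappa_a^2}{a!\,b^{|a|}} .
\]
\end{lemma}
\begin{proof}
Write $Y=Y_0+Y_1$, where $Y_1$ has conditional means $X-b$, and $Y_0$ has i.i.d.\ $\Poi(b)$ entries independent of $(x,X,Y_1)$. Define the Charlier polynomials $Q_a$ by
\[
\Phi_z(y)=\prod_l(1+z_l)^{y_l}e^{-bz_l}=\sum_aQ_a(y)z^a/a!.
\]
They are orthogonal under the law of $Y_0$, with $\E Q_a(Y_0)^2=a!\,b^{|a|}$. Expand $g(y)=\E f(y+Y_1)$ as $\sum_{|a|\le\Delta}g_aQ_a(y)/a!$. By Jensen's inequality,
\[
\E f(Y)^2\ge\E g(Y_0)^2=\sum_ag_a^2\,b^{|a|}/a! .
\]
We claim that $\E[xf(Y)]=\sum_ag_a\kappa_a/a!$. By linearity it suffices to check this for $f=\Phi_z$, as an identity of formal power series in $z$. In that case $g_a=z^a\,\E e^{\langle z,X-b\rangle}$ and $\E[xf(Y)]=\E[xe^{\langle z,X-b\rangle}]$. The claim becomes
\[
\sum_a\kappa_az^a/a!=\E[xe^{\langle z,X\rangle}]/\E e^{\langle z,X\rangle},
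\]
which follows from the definition of cumulants. By the Cauchy-Schwarz inequality, $(\E[xf(Y)])^2$ is at most $\E f(Y)^2$ times the sum in the lemma. Expanding $\E(f(Y)-x)^2$ finishes the proof.
\end{proof}

We view a multiset $H$ of matrix indices as a bipartite multigraph on rows and columns, without isolated vertices. Let $\kappa(H)$ be the joint cumulant of the corresponding entries of $A$ in (\ref{eq:prior}).

\begin{lemma}\label{lem:cum}
If $H$ is disconnected, then $\kappa(H)=0$. Suppose $H$ is connected, with $v$ vertices and $\ell$ edges counted with multiplicity. Suppose it has $h$ distinct edges, of which $h_o$ have odd multiplicity, and put $g=h-v+1$. Then
\[
|\kappa(H)|\le\ell^{3\ell}\rho^v\,r^{g-h_o/2}.
\]
\end{lemma}
\begin{proof}
Different components involve independent variables, which gives the first claim.

For a multigraph $G$ with $c(G)$ columns and $v(G)$ vertices, call a partition $\sigma$ of its columns \emph{even} if every row has an even number of edges into every class. The moment $m(G)=\E\prod_{(i,j)\in G}A_{ij}$ equals $\rho^{v(G)}$ times the probability that the partition by colors is even. The colors are constant on the classes of a given $\sigma$ with probability $r^{|\sigma|-c(G)}$. Hence
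\[
0\le m(G)\le\rho^{v(G)}\sum_{\sigma\text{ even}}r^{|\sigma|-c(G)} .
\]
Insert this into the formula $\kappa(H)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{G\in\mathcal P}m(G)$, where $\mathcal P$ ranges over partitions of the $\ell$ edges. A resulting term is specified by $\mathcal P$ and an even partition $\sigma_G$ for each $G\in\mathcal P$, hence by two partitions of the edges. So there are at most $\ell^{2\ell}$ terms, each with a coefficient of size at most $\ell^\ell$. Also $\sum_Gv(G)\ge v$. It remains to prove
\begin{equation}\label{eq:merge}
\sum_{G\in\mathcal P}\big(c(G)-|\sigma_G|\big)\ge h_o/2-g .
\end{equation}

Let $\sigma$ be the finest partition of the columns of $H$ that keeps every class of every $\sigma_G$ together. The left side of (\ref{eq:merge}) counts a set of pairwise merges that generate $\sigma$, so it is at least $c(H)-|\sigma|$. A class of $\sigma$ meets the columns of each $G$ in a union of classes of $\sigma_G$. Thus $\sigma$ is even for $H$.

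For $\Gamma\in\sigma$, consider the simple graph formed by the edges of odd multiplicity in $H$ whose column lies in $\Gamma$. Let it have $h_\Gamma$ edges and a cycle space of dimension $g_\Gamma$. Its rows have even degree, so it has at most $h_\Gamma/2+|\Gamma|$ vertices. Therefore $g_\Gamma\ge h_\Gamma/2-|\Gamma|+1$, an inequality that also holds when $h_\Gamma=0$. These graphs are edge-disjoint subgraphs of the simple graph underlying $H$, so $\sum_\Gamma g_\Gamma\le g$. Summing over $\Gamma$ gives $c(H)-|\sigma|\ge h_o/2-g$, which proves (\ref{eq:merge}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Fix a $k\times k$ support and cut each of its rows into $r$ blocks of length $k/r$, at the same positions in every row. Let $S$ equal an independent uniform value $\pm1/2$ on each block. Then $\mathbf 1+S\in\mathcal F$. The total variation distance between two Poisson laws is at most the difference of their means. So the two laws of the data in one block are at distance at most $p\tau k/r=N/(r^2d)\le1/2$. For two equally likely values at distance one, with data densities $f_+$ and $f_-$, the Bayes squared error is $\int f_+f_-/(2f_++2f_-)\ge\frac14\int\min\{f_+,f_-\}$. Each of the $k^2$ entries therefore contributes at least $1/8$.

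(b) Put $\delta=1/(40(\Delta+1)^8)$ and $y=N\rho^2/d$. From (\ref{eq:hard}) and $4r^4\le d$,
\begin{equation}\label{eq:small}
y/r\le\delta,\qquad y\tau\le\delta^2,\qquad\tau\le\delta,\qquad N\ge d,\qquad r^2\le d\rho^2 .
\end{equation}
By symmetry it suffices to consider the estimation of $x=A_{11}$, which has $\E x=0$ and $\E x^2=\rho^2$. Condition on $\Omega$ and apply Lemma \ref{lem:SW} with $X_{ij}=\tau(1+A_{ij}/2)$ for $(i,j)\in\Omega$, and $b=\tau/2$.

The index $a=0$ contributes nothing. For $a\ne0$, let $H$ be $a$ with one more copy of the edge $(1,1)$. In the notation of Lemma \ref{lem:cum}, $\kappa_a=(\tau/2)^{\ell-1}\kappa(H)$, and $a$ is supported in $\Omega$ with probability at most $p^{h-1}$. Averaging over $\Omega$, the mean square error for $x$ is at least $\rho^2-\Sigma$, where
\[
\Sigma=\sum_Hp^{h-1}\tau^{\ell-1}\kappa(H)^2 .
\]
The sum is over connected $H$ that contain $(1,1)$ and have $2\le\ell\le\Delta+1$.

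Using $p\tau=N/d^2$ and $v=h+1-g$, we have the identity
\[
d^{v-2}p^{h-1}\tau^{\ell-1}\rho^{2v}r^{2g-h_o}
=\rho^2\,\frac dN\Big(\frac{r^2}{d\rho^2}\Big)^{g}\;y^h\tau^{\ell-h}r^{-h_o}.
\]
The last three factors form a product over the distinct edges. An edge of multiplicity one contributes $y/r\le\delta$. An edge of multiplicity $\mu\ge2$ contributes at most $y\tau^{\mu-1}\le\delta^\mu$. By (\ref{eq:small}), the whole expression is at most $\rho^2\delta^\ell$. By Lemma \ref{lem:cum}, the term of $H$ in $\Sigma$ is at most $\ell^{6\ell}d^{2-v}\rho^2\delta^\ell$.

Given $\ell$ and $v\le\ell+1$, there are at most $(2d)^{v-2}$ choices for the vertices other than row $1$ and column $1$, and then at most $\ell^{2\ell}$ choices for the edges. Since $\sum_{v=2}^{\ell+1}2^{v-2}\le2^\ell$,
\[
\Sigma\le\rho^2\sum_{\ell=2}^{\Delta+1}(2\ell^8\delta)^\ell\le\rho^2\sum_{\ell\ge2}20^{-\ell}\le0.01\rho^2 .
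\]
Summing over all entries gives $\E\|\widehat M-M\|_F^2\ge0.99\rho^2d^2/4=0.99\,k^2/16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:owf}]
By \cite{HILL}, there is a polynomial-time generator that stretches a uniform key of $K=\lceil d^{\eta/4}\rceil$ bits to $d^2$ bits which polynomial-size circuits cannot distinguish from uniform bits with non-negligible advantage. We hide the key by moment matching, as in \cite{WY}.

Fix an integer $h>2/\eta$. Let $\nu_0$ and $\nu_1$ be the laws of $1+\zeta/h$, where $\zeta\sim\mathrm{Binomial}(h,1/2)$ is conditioned to be even and odd, respectively. The $h$th finite difference annihilates polynomials of degree below $h$, and none of degree $h$. So the moments of $\nu_0$ and $\nu_1$ agree below order $h$ and differ at order $h$. Reserve $K$ disjoint groups of $\lfloor d^2/K^2\rfloor$ entries. Fill group $l$ independently from $\nu_0$ or $\nu_1$, according to bit $l$ of the key. Each remaining entry is one plus the corresponding output bit of the generator.

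Use the mask $\tau=1$, $p=d^{\eta-2}$. With high probability, each group has order $d^{\eta/2}$ observed entries. The two Poisson mixtures are distinct and do not depend on $d$. Comparing the frequency of one suitable count value with a threshold therefore recovers all key bits with probability $1-o(1)$. The key determines all but a fraction at most $1/K$ of the entries, so the error per entry is $o(1)$.

Now let $t=d^{-\eta}$. Expanding $e^{-tx}(tx)^y/y!$ in powers of $t$ shows that the two Poisson mixtures are at total variation distance $\mathcal O(t^h)$. As $d^2t^h\to0$, the counts in the reserved entries can be simulated from $\nu_0$, without the key, to total variation error $o(1)$.

Suppose a polynomial-time estimator has error at most $1/4-c$ per entry, for some $c>0$ and infinitely many $d$. Given a string of $d^2$ bits, use it to fill the unreserved entries, simulate all counts, and run the estimator, clipping its output to $[1,2]$. Accept with probability equal to its average squared error on the unreserved entries. A pseudorandom string is accepted with probability at most $1/4-c+o(1)$. For a uniform string the entries are independent, and the two-point bound in the proof of Theorem \ref{thm:lower}(a) gives acceptance probability at least $(1-t)/4$. This contradicts the security of the generator.
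\end{proof}

\end{document}
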